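# Universal Schedules for Least-Repetitious Postman Tours

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A postman tour of a directed graph is least repetitious if it passes through a designated origin as few times as possible. In general no tour is best for all origins. We show that the order in which the edges are served can nevertheless be chosen independently of the origin. Every strongly connected directed graph without capacity upper bounds has one cyclic order of its $m$ edges that, for every origin, is followed by a least-repetitious tour. Such an order, and the least repetitions of all origins, can be obtained from a single minimum-cost flow, in deterministic time $m^{1+o(1)}$. The main tool is a graph of near-linear size in which one vertex reaches another exactly when the given graph has two edge-disjoint paths from the first to the second. We also show that such an order may not exist when some edges are optional, and we give hardness reductions for the versions with costs and with general capacity bounds.

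## 1. Origins, Repetitions, and Schedules

A test of a program or a sequential circuit should exercise every transition, but some states are expensive to visit. A reset may be slow, or a state may need the attention of an operator. Which state is the expensive one can vary between installations, and may be unknown when the test plan is written. This paper asks how much of the plan can be fixed in advance without loss.

We model the system by a strongly connected directed graph $G=[V,E]$ with $n\ge2$ vertices and $m$ edges. Loops and parallel edges are allowed. A path may be empty, and may repeat vertices and edges unless it is called simple. A *postman tour* is a closed path that uses every edge. Its *repetition* at a vertex $O$, the *origin*, is the number of times it leaves $O$. Let $rep(O)$ be the least repetition at $O$ of any postman tour. Except in Section 6, the edges have no capacity upper bounds.

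One cannot fix the whole tour. Take $k$ parallel edges from $u$ to $v$, together with the two paths $v,x,u$ and $v,y,u$. Then $rep(x)=rep(y)=1$, but every tour visits $x$ or $y$ at least $k/2$ times.

We therefore fix only the order of service. A *schedule* is a cyclic order $(e_1,\ldots,e_m)$ of $E$. A tour *follows* the schedule if it has the form $e_1P_1e_2P_2\cdots e_mP_m$, where each $P_i$ is a path. Once the origin is known, the best tour that follows a schedule is easy to describe: let $P_i$ avoid the origin if it can, and let it be a simple path otherwise. The schedule is *universal* if, for every vertex $O$, this tour has repetition $rep(O)$.

**Problem AR.** *All repetitions.*

Compute $rep(O)$ for every vertex $O$.

**Problem US.** *Universal schedule.*

Find a universal schedule, if there is one.

We prove that a universal schedule always exists, and we solve both problems in deterministic time $m^{1+o(1)}$. This bound is for the schedule and the numbers $rep(O)$. It does not include writing out the tours, which can be much longer.

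Least-repetitious tours for a single origin form Problem $PT_1^{(2)}$ of Aho and Lee [1987], who solved it in time $O(mn)$ by balancing. The equivalent covering-paths problem goes back to Ntafos and Hakimi [1979]. With the flow algorithms of Chen et al. [2022] and van den Brand et al. [2023], one origin now takes time $m^{1+o(1)}$. The best bound we know for all origins comes from one flow per origin and is $nm^{1+o(1)}$. The closest general result is that of Baswana and Bhanja [2024], who use $O(n)$ maximum flows to find, for every edge of a directed network, the loss in flow value caused by deleting it. Their networks have upper bounds, and we do not improve their result in that setting. To our knowledge, universal schedules have not been considered before.

Our method is to balance the graph just once, with free transport from $p$ to $q$ whenever there are two edge-disjoint paths from $p$ to $q$. We call such a pair a *link*. That one balancing serves all origins follows from a standard property of crossing families [Frank, 1982; Fujishige, 1984].

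The algorithmic difficulty is that there can be $\Theta(n^2)$ links. Georgiadis, Italiano, and Parotsidis [2017] describe the strong components after every single failure in linear time, but these do not determine the links. Georgiadis et al. [2017] recognize a link by reachability queries in two auxiliary graphs, and so list all links in matrix-multiplication time. To route a flow we need one graph, and it must be sparse. We construct such a graph with $O(m\log^3n)$ vertices and edges.

Section 2 restates the problems in terms of circulations, and Section 3 proves that universal schedules exist. Section 4 constructs the sparse graph, and Section 5 gives the algorithms. Section 6 treats optional edges, upper bounds, and costs.

## 2. Circulation Problems and Links

We use the terminology of Aho and Lee. A *preflow* $f$ assigns a nonnegative integer to each edge. The *balancing index* $\beta(v,f)$ is the flow out of $v$ minus the flow into $v$. Given integer lower bounds $l(e)\ge0$ with sum $L$, a *circulation* is a preflow $f\ge l$ whose balancing indices are all zero. Circulations exist because $G$ is strongly connected. Put

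$$\rho(e)=\min\{f(e): f\text{ is a circulation}\}.$$

**Problem AC.** *All minimum edge flows.*

Compute $\rho(e)$ for every edge $e$.

Problem AR is a special case. Form the *split graph* $\hat G$ by replacing each vertex $v$ by an edge $e_v=(v^-,v^+)$, and each edge $(u,v)$ by $(u^+,v^-)$. Give all its edges lower bound one. The postman tours of $G$ correspond to those of $\hat G$. By Euler's theorem, the edge counts of these tours are exactly the circulations of $\hat G$. Hence $rep(O)=\rho(e_O)$.

An edge *separates $p$ from $q$* if it lies on every $p$–$q$ path. If no edge does, we write $p\Rightarrow q$ and call $(p,q)$ a link. By Menger's theorem this agrees with the definition in Section 1. For any three vertices we have:

(1) An edge that separates $p$ from $q$ separates $p$ from $r$ or $r$ from $q$.

In particular, $\Rightarrow$ is transitive.

A set of vertices is a *one-entry* set if exactly one edge enters it. The pair $(p,q)$ fails to be a link if and only if some one-entry set contains $q$ but not $p$. Indeed, if $e$ separates $p$ from $q$, the vertices that reach $q$ without using $e$ form such a set, and the converse is clear. By considering the last or the first entry of a path into the set, we also obtain:

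(2) If $(x,r)$ is the only edge entering $X$, then $r$ reaches every vertex of $X$ inside $X$, and every vertex outside $X$ reaches $x$ outside $X$.

## 3. Balancing with Links

The preflow $\rho$ is usually not a circulation, because different edges attain their minima in different circulations. We show that its imbalance can always be repaired along links.

The following lemma is a special case of the theory of crossing families cited above, and we include a proof. Write $w(X)=\sum_{v\in X}w(v)$.

**Lemma 3.1.** Let $w$ be an integer function on $V$ with $w(V)=0$ and with $w(X)\le0$ for every one-entry set $X$. Then there is a nonnegative integer flow on the links whose net inflow at each vertex $v$ is $w(v)$.

*Proof.* The number of edges entering a set is a submodular function, and it is at least one for every nonempty proper subset of $V$. Hence, if two one-entry sets intersect and their union is not $V$, their union and their intersection are one-entry sets.

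By the feasibility theorem for uncapacitated flows [Gale, 1957], the required flow exists provided $w(Y)\le0$ for every nonempty $Y\ne V$ that no link enters. Regard the links inside $Y$ as undirected edges. No link enters any of the resulting components, so we may assume that $Y$ is connected.

Fix $p\notin Y$. For each $q\in Y$, choose a one-entry set $X_q$ that contains $q$ but not $p$. If $q'\Rightarrow q$, then $q'\in X_q\cap X_{q'}$. Thus the sets $X_q$ can be listed so that each one after the first meets an earlier one. None contains $p$, so their union is a one-entry set that contains $Y$ but not $p$.

It follows that $Y$ is the intersection of the minimal one-entry sets $X_1,\ldots,X_k$ that contain it. By minimality, $X_i\cup X_j=V$ for $i\ne j$. The complements of the $X_i$ therefore partition $V\setminus Y$. Since $w(V)=0$, we get $w(Y)=\sum_i w(X_i)\le0$. □

Call a preflow $f\ge l$ *link-balanced* if all its balancing indices can be made zero by adding a nonnegative integer flow on the links.

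**Theorem 3.1.** (Simultaneous balancing). In a strongly connected graph without upper bounds, $\rho$ is link-balanced, and every link-balanced preflow $f$ satisfies $f(e)\ge\rho(e)$ for all $e$.

*Proof.* Let $w(v)=\beta(v,\rho)$, so that $w(V)=0$. Let $e$ be the only edge entering a set $X$, and take a circulation $f_e$ with $f_e(e)=\rho(e)$. Since $\rho\le f_e$ on every edge,

$$w(X)=\sum_{a\text{ leaves }X}\rho(a)-\rho(e)\le\sum_{a\text{ leaves }X}f_e(a)-f_e(e)=0.$$

By Lemma 3.1, $\rho$ is link-balanced.

Now let $f$ be link-balanced, and fix $e$. Route the flow on each link along a path that avoids $e$. The result is a circulation with value $f(e)$ on $e$, so $f(e)\ge\rho(e)$. □

**Theorem 3.2.** Every strongly connected graph without upper bounds has a universal schedule.

*Proof.* Apply Theorem 3.1 to $\hat G$. Take $\rho(e)\ge1$ copies of each edge $e$, and as many copies of each link as the balancing flow prescribes. This multigraph is connected and balanced, so it has an Euler tour $W$. Mark one occurrence in $W$ of each edge of $E$, and let the schedule list the marked edges in order.

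Given $O$, replace every link in $W$ by a path that avoids $e_O$. We obtain a tour that follows the schedule and uses $e_O$ exactly $\rho(e_O)=rep(O)$ times. □

The last step applies to any edge in place of $e_O$. Thus the same schedule is also optimal when the expensive item is a transition.

## 4. Link Graphs

A *link graph* for $G$ is a directed graph $Z$ whose vertex set contains $V$, such that for $p,q\in V$, $p$ reaches $q$ in $Z$ if and only if $p\Rightarrow q$. The *size* of a graph is its number of vertices plus edges.

We assemble $Z$ from gadgets. A *gadget* for a relation $R\subseteq V\times V$ is a graph on new vertices, with edges from and to $V$, such that $(p,q)\in R$ exactly when there is a nonempty $p$–$q$ path whose interior vertices are new. Gadgets for two relations combine into a gadget for their union. A gadget is restricted to a set $P\times Q$ by deleting edges at $V$. A copy of any graph containing $V$ gives a gadget for reachability in that graph.

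We also use dominators. For a root $z$ and an edge $e$, let $D(e)$ be the set of vertices $q$ such that $e$ separates $z$ from $q$. A nonempty $D(e)$ is a one-entry set entered by $e$. Any two of these sets are nested or disjoint, since they come from subtrees of the dominator tree of the graph with all edges subdivided. Deleting loops and all but two edges of each parallel class changes no link, so we may assume $m\le2n^2$. The dominator tree is then found in time $O(m\log n)$ [Lengauer and Tarjan, 1979].

### 4.1. Links seen from one root

For a vertex $r$, let $R_r$ be the set of pairs $(p,q)$ such that no edge separates $p$ from both $r$ and $q$. Every link is in $R_r$. By (1), a pair $(p,q)\in R_r$ is a link whenever $r\Rightarrow q$. The graph $H$ in the next proof is essentially one of the two auxiliary graphs of Georgiadis et al. [2017].

**Lemma 4.1.** The relation $R_r$ has a gadget of size $O(m+n\log n)$, which can be built in time $O(m\log n)$.

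*Proof.* Let $U(e)$ be the set of vertices that $e$ separates from $r$, and call $e$ a *gate* if $U(e)$ is nonempty. These are the sets $D(e)$ of the reversed graph with root $r$. So they are nested or disjoint, and a gate $e$ is the only edge leaving $U(e)$. Distinct gates have distinct tails.

Let $H$ contain every edge $(u,v)$ that is not a gate. For each such edge, and each gate $e$ with $v\in U(e)$ and $u\notin U(e)$, add a *shortcut* from $u$ to the head of $e$. We claim that reachability in $H$ is $R_r$.

Suppose that $p$ reaches $q$ in $H$ and that $p\in U(b)$. We replace the steps of this path in order by paths of $G$ that avoid $b$, and hence stay in $U(b)$. An edge that is not a gate needs no change. Consider a shortcut arising from $(u,v)$ and $e$, with $u\in U(b)$. Then $v\in U(b)\cap U(e)$ and $u\notin U(e)$, so $U(e)$ is a proper subset of $U(b)$. Take $(u,v)$, go to the tail of $e$ inside $U(e)$ by (2), and take $e$. This avoids $b$. Thus $b$ does not separate $p$ from $q$, and $(p,q)\in R_r$.

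Conversely, let $(p,q)\in R_r$. If $p$ lies in no $U(b)$, take any $p$–$q$ path $P$. Otherwise take the smallest $U(b)$ containing $p$, and a $p$–$q$ path $P$ that avoids $b$ and so stays in $U(b)$. In both cases every gate $e$ on $P$ has $p\notin U(e)$. Such a gate is therefore preceded on $P$ by an edge $(u,v)$ entering $U(e)$. That edge is not a gate, for otherwise every $u$–$r$ path would pass through $v$, and $u$ would be in $U(e)$. So $H$ has a shortcut from $u$ to the head of $e$. By induction along $P$, $p$ reaches $q$ in $H$.

It remains to compress the shortcuts. For a fixed $(u,v)$, the gates concerned form an upward path in the containment forest of the sets $U(e)$. For each upward path of $2^i$ gates, create a vertex with edges to the vertices for its two halves, or to the head of the gate if $i=0$. There are $O(n\log n)$ such vertices. Every upward path is the union of two of these paths, which binary search finds in time $O(\log n)$. Hence two edges out of $u$ replace all the shortcuts arising from $(u,v)$. □

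### 4.2. Links across a cut

The next lemma is the main step. It shows that, outside a case covered by Lemma 4.1, the edges that can separate a pair lie along two fixed paths. The links are then determined by one reachability relation and a few numerical comparisons.

**Lemma 4.2.** Let $D=D(e)$ be nonempty, for some root $z$. The links from $D$ to $V\setminus D$ have a gadget of size $O(m+n\log n)$, which can be built in time $O(m\log n)$.

*Proof.* Let $e=(x,r)$. Call an edge *inner* if both its ends are in $D$, and *outer* if neither is. By (2) and the definition of $D$:

i) $r$ reaches every vertex of $D$ by inner edges;

ii) every vertex outside $D$ reaches $x$ by outer edges;

iii) $z$ reaches every vertex outside $D$ by outer edges.

Throughout, $p\in D$ and $q\notin D$. A $p$–$q$ path that avoids $e$ consists of inner edges, then one edge leaving $D$, then outer edges.

If an edge that is not outer separates $p$ from $x$, then by (ii) it separates $p$ from every $q$. If an edge that is not inner separates $r$ from $q$, then by (i) it separates every $p$ from $q$. Exclude all such $p$ and $q$ as ends of links. For the remaining pairs, consider paths that go from $p$ to $x$, along $e$, and from $r$ to $q$. They show:

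(3) An edge that separates $p$ from $q$ is $e$, or an outer edge separating $p$ from $x$, or an inner edge separating $r$ from $q$.

Let $B$ be a simple $r$–$z$ path. It avoids $e$. Let $b_1,\ldots,b_k$ be the inner edges that separate $r$ from $z$, in their order on $B$. By (iii), every inner edge that separates $r$ from $q$ is one of them.

*Case 1: $p$ reaches the tail of no $b_j$ by inner edges.*

We claim that $p\Rightarrow q$ if and only if $(p,q)\in R_r$. Suppose that $(p,q)\in R_r$ and that some edge separates $p$ from $q$. By (1) it separates $r$ from $q$. Since $q$ was not excluded, it is some $b_j$. By (i) and the case assumption, $p$ does not reach $r$ by inner edges, so $e$ separates $p$ from $r$. As $(p,q)\in R_r$, some $p$–$q$ path avoids $e$. This path uses $b_j$ and gets there by inner edges, a contradiction. Thus Lemma 4.1 provides the gadget for this case.

*Case 2: $p$ reaches the tail of some $b_j$ by inner edges.*

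Let $y$ be the head of $b_k$. Continuing along $B$, $p$ reaches $y$ by inner edges. Let $C$ be a simple $y$–$x$ path. It avoids $e$. Let $c_1,\ldots,c_h$ be the outer edges that separate $y$ from $x$, in their order on $C$. Every outer edge that separates $p$ from $x$ is one of them. By (3), only $e$, the $b_j$, and the $c_i$ can separate $p$ from $q$.

Let $G_b$ be $G$ without $e,b_1,\ldots,b_k$. Let $G_c$ be $G$ without $e,c_1,\ldots,c_h$, and let $G_0$ be $G$ without any of these edges. Define the following labels, where an empty maximum is zero and an empty minimum is one more than the length of the list:

- $\mu(p)$ is the greatest $j$ such that $p$ reaches the tail of $b_j$ in $G_b$. In this case $\mu(p)\ge1$.
- $\lambda(q)$ is the greatest $j$ such that $b_j$ separates $r$ from $q$.
- $\mu'(p)$ is the least $i$ such that $c_i$ separates $p$ from $x$.
- $\lambda'(q)$ is the least $i$ such that the head of $c_i$ reaches $q$ in $G_c$.

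*Claim A.* None of $e,b_1,\ldots,b_k$ separates $p$ from $q$ if and only if $p$ reaches $q$ in $G_b$ or $\lambda(q)<\mu(p)$.

A path in $G_b$ clearly suffices. If $\lambda(q)<\mu(p)$, go from $p$ to the tail of $b_{\mu(p)}$ in $G_b$, along $B$ to $z$, and to $q$ by (iii). This path avoids $e$ and all $b_j$ with $j\le\lambda(q)$. The other $b_j$ do not separate $p$ from $q$, by (3).

Conversely, let $j=\lambda(q)$. If $j=0$, the inequality holds. Otherwise take a $p$–$q$ path that avoids $b_j$. It uses none of $e,b_1,\ldots,b_{j-1}$, since otherwise it would meet $B$ before $b_j$ and give an $r$–$q$ path avoiding $b_j$. So either it lies in $G_b$, or the first of $b_1,\ldots,b_k$ that it uses has index greater than $j$. In the second case $\mu(p)>j$.

*Claim B.* None of $e,c_1,\ldots,c_h$ separates $p$ from $q$ if and only if $p$ reaches $q$ in $G_c$ or $\lambda'(q)<\mu'(p)$.

A path in $G_c$ suffices. If $\lambda'(q)<\mu'(p)$, go from $p$ to $y$ by inner edges, along $C$ to the head of $c_{\lambda'(q)}$, and to $q$ in $G_c$. This path avoids $e$ and all $c_i$ with $i\ge\mu'(p)$. The other $c_i$ do not separate $p$ from $q$, by (3).

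Conversely, let $i=\mu'(p)$. If $i=h+1$, take a $p$–$q$ path that avoids $e$. If $i\le h$, take one that avoids $c_i$. It then also avoids $c_{i+1},\ldots,c_h,e$, since otherwise it would meet $C$ after $c_i$ and give a $p$–$x$ path avoiding $c_i$. So either the path lies in $G_c$, or the last of $c_1,\ldots,c_h$ that it uses has index less than $i$. In the second case $\lambda'(q)<i$.

We now express reachability in $G_b$ and $G_c$ through $G_0$, using first and last positions on a path as in Thorup [2004]. Let $\alpha(p)$ be the least $i$ such that $p$ reaches the tail of $c_i$ in $G_b$. Let $\gamma(q)$ be the greatest $i$ such that the tail of $c_i$ reaches $q$ in $G_b$. A path in $G_b$ either lies in $G_0$ or uses some $c_i$, and the part of $C$ from $c_1$ on is outer and so lies in $G_b$. Hence $p$ reaches $q$ in $G_b$ if and only if it does so in $G_0$ or $\alpha(p)\le\gamma(q)$.

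Define $\alpha'$ and $\gamma'$ in the same way from the tails of the $b_j$ in $G_c$. The part of $B$ up to $b_k$ is inner and so lies in $G_c$. Hence $p$ reaches $q$ in $G_c$ if and only if it does so in $G_0$ or $\alpha'(p)\le\gamma'(q)$.

Together with the two claims, this shows that $p\Rightarrow q$ if and only if $p$ reaches $q$ in $G_0$ or

$$\big[\lambda(q)<\mu(p)\ \text{ or }\ \alpha(p)\le\gamma(q)\big]\quad\text{and}\quad\big[\lambda'(q)<\mu'(p)\ \text{ or }\ \alpha'(p)\le\gamma'(q)\big].$$

A copy of $G_0$ handles the first alternative. The displayed condition is a union of four relations, each of the form $s_1(p)\le t_1(q)$ and $s_2(p)\le t_2(q)$ for suitable integer keys.

Such a relation has a gadget of size $O(n\log n)$, by the following known construction [Georgiadis, Nikolopoulos, and Palios, 2010]. Sort the vertices by the first key and cut the list in half. Make a directed path with a new vertex for each $p$ in the first half and each $q$ in the second, in order of the second key. In both orders, break ties by putting the $p$'s first. Join each $p$ to its new vertex, and each new vertex of a $q$ to $q$. Recurse on both halves. With presorting this takes time $O(n\log n)$.

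Finally, the excluded vertices, the two lists of edges, $\lambda$, and $\mu'$ are read from the dominator trees out of $r$ and into $x$. One backward search distinguishes the two cases. Each of the other six labels takes linear time: search from the listed vertices in increasing or decreasing order of index, never revisiting a vertex. □

### 4.3. The recursive construction

**Lemma 4.3.** Let $X$ be a one-entry set. Contracting $X$ to a vertex does not change the links among the vertices outside $X$. Contracting $V\setminus X$ does not change the links among the vertices of $X$.

*Proof.* Two edge-disjoint paths survive contraction. Conversely, take two edge-disjoint simple paths between uncontracted vertices. At most one passes through the contracted vertex, because doing so requires the edge entering $X$. By (2), that path can be completed inside the contracted set. □

The following procedure takes a strongly connected graph $K$ and a set $A$ of *active* vertices. It is first called with $G$ and $V$.

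**Algorithm 1.** *Link graph.*

1. Delete the loops of $K$, and all but two edges of each parallel class.
2. Choose a root $z$. Let $D$ be the smallest set $D(e)$ containing more than half of $A$, and let $r$ be the head of $e$. If there is no such set, let $D=V(K)$ and $r=z$.
3. Let $D_1,\ldots,D_k$ be the maximal nonempty sets $D(b)$ properly contained in $D$, and let $D_0=D\setminus(D_1\cup\cdots\cup D_k)$.
4. Output the gadget for $R_r$, restricted to $A\times(A\cap D_0)$.
5. If $D\ne V(K)$, output the gadget of Lemma 4.2, restricted to $A\times A$.
6. For each $Y$ among $D_1,\ldots,D_k,V(K)\setminus D$ with $|A\cap Y|\ge2$, contract the complement of $Y$ to one vertex and recurse with active set $A\cap Y$. □

**Theorem 4.1.** Every strongly connected graph has a link graph of size $O(m\log^3n)$, and Algorithm 1 constructs one in time $O(m\log^4n)$.

*Proof.* Let $Z$ consist of $V$ and all the gadgets output. By Lemma 4.3, the links among the active vertices of any call are the same as in $G$.

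We first show that $r\Rightarrow q$ for all $q\in D_0$. This is immediate if $D=V(K)$. Otherwise suppose that $b$ separates $r$ from $q\in D$. Every $z$–$q$ path passes through $r$, so $q\in D(b)$. By (2), both ends of $b$ are in $D$. A simple $z$–$r$ path uses no such edge, so $r\notin D(b)$. Hence $D(b)$ is a proper subset of $D$, and $q\notin D_0$.

Step 4 therefore represents exactly the links between active vertices that end in $D_0$, and Step 5 exactly those that leave $D$. No link enters a one-entry set, so every other link has both ends in one of $D_1,\ldots,D_k,V(K)\setminus D$. By induction, all links are represented. Since $\Rightarrow$ is transitive, a path through several gadgets also gives a link. Thus $Z$ is a link graph.

Each recursive call has at most half the active vertices of its parent, and at most one more inactive vertex. So the depth, and the number of inactive vertices in any call, are at most $\log_2 n$.

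Consider the calls at one depth. Their active sets are disjoint, so they have $O(n\log n)$ vertices in all. They have at most $m$ edges with two active ends and, after Step 1, $O(n\log^2n)$ other edges. By Lemmas 4.1 and 4.2, their gadgets have total size $O(m+n\log^2n)$ and are built in time $O(m\log n+n\log^3n)$. Step 6 takes linear time, because each edge passes to at most two recursive calls. Summing over the depths gives the bounds. □

## 5. Algorithms for All Origins

We use the theorem of van den Brand et al. [2023]: in a graph with $m$ edges, integer demands and capacities bounded by $U$, and integer costs bounded by $C$, an exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$. Here $U,C\ge2$.

### 5.1. Minimum edge flows

**Algorithm 2.** *All minimum edge flows.*

1. Construct a link graph $Z$. Let $\overline G$ be the union of $G$ and $Z$, with cost one on the edges of $G$ and cost zero on those of $Z$.
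2. Find a minimum-cost preflow $g$ on $\overline G$ with $\beta(v,g)=-\beta(v,l)$ for $v\in V$, and $\beta(v,g)=0$ at all other vertices.
3. Output $l(e)+g(e)$ for each $e\in E$. □

**Theorem 5.1.** On a strongly connected graph with arbitrary integer lower bounds and no upper bounds, Algorithm 2 solves Problem AC in deterministic time $m^{1+o(1)}\log(L+2)$.

*Proof.* Let $g$ satisfy the constraints of Step 2. Its restriction to $Z$ decomposes into cycles and paths between vertices of $V$, and the ends of each path form a link. So $l+g$, restricted to $E$, is link-balanced. Conversely, every link-balanced preflow $f$ arises in this way, by routing its links in $Z$.

The cost of $g$ is $\sum_{e\in E}f(e)-L$. By Theorem 3.1, this is minimum exactly when $f=\rho$.

The total supply in Step 2 is at most $L$, and some optimal solution has no cycles. We may therefore give every edge capacity $L$. The time bound follows from Theorem 4.1 and the theorem quoted above. □

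Applied to the split graph, this also solves Problem AR, in the same time, when each edge $e$ must be traversed at least $l(e)\ge1$ times.

### 5.2. Universal schedules

The Euler tour in the proof of Theorem 3.2 may be too long to write down. We avoid it by recording only where each unit of balancing flow begins and ends.

**Algorithm 3.** *Universal schedule.*

1. Run Algorithm 2 on $\hat G$ with unit lower bounds. Output $rep(O)=1+g(e_O)$ for every $O$.
2. Cancel the cycles of $g$. Decompose it into unit paths from vertices with $\beta(v,l)<0$ to vertices with $\beta(v,l)>0$, recording only their ends $(p_i,q_i)$.
3. Add the edges $(p_i,q_i)$ to $\hat G$ and find an Euler tour. Output the edges of $E$ in the order of this tour. □

**Theorem 5.2.** On a strongly connected graph without upper bounds, Algorithm 3 solves Problems AR and US in deterministic time $m^{1+o(1)}$.

*Proof.* Since $g$ has minimum cost, its cycles lie in $Z$, and canceling them changes nothing on $\hat G$. The graph in Step 3 is connected and balanced, so the Euler tour exists.

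Expand each added edge into its path from Step 2. Every maximal run of edges of $Z$ in such a path joins the ends of a link. We obtain a closed sequence of edges and links in which each edge $e$ of $\hat G$ occurs $1+g(e)=\rho(e)$ times. As in the proof of Theorem 3.2, the schedule is universal.

Let $\overline m$ be the size of $\overline G$. Cycles can be canceled in time $O(\overline m\log\overline m)$ [Sleator and Tarjan, 1983]. To find the ends of the paths, place $-\beta(v,l)$ tokens marked $v$ at each vertex where this number is positive. There are $O(m)$ tokens. Process the vertices in topological order of the flow. At each vertex, concatenate the lists of tokens present, keep as many as the vertex demands, and split the rest among the outgoing edges according to $g$. With balanced trees, each concatenation or split takes time $O(\log m)$ [Aho, Hopcroft, and Ullman, 1974], and there are $O(\overline m)$ of them. Step 3 takes time $O(m)$. □

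The result carries over to program testing. A set of *covering paths* is a collection of source-to-sink paths that together use every edge.

**Theorem 5.3.** Let $G$ be a graph without upper bounds, with source $s$ and sink $t$, in which every vertex is on an $s$–$t$ path. In time $m^{1+o(1)}$ one can find a linear order of the edges with the following property. For every vertex $v$, some sequence of covering paths contains this order as a subsequence, and visits $v$ no more often than any other set of covering paths.

*Proof.* Add the edge $(t,s)$. The graph becomes strongly connected, and its postman tours, cut at the traversals of $(t,s)$, are the sequences of covering paths. Take a universal schedule and cut it at $(t,s)$. □

For $v=s$, these are covering paths of minimum cardinality.

## 6. Optional Edges, Upper Bounds, and Costs

We now examine three ways of making the problem more general. First, suppose that only some edges are *required*. A tour must use those edges, and a schedule lists only them.

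**Theorem 6.1.** If some edges are optional, a universal schedule need not exist.

*Proof.* Take vertices $u,v,w$. Let $a=(u,v)$, $c=(v,u)$, and a loop $b$ at $w$ be required. Join $w$ to both $u$ and $v$ by optional edges in both directions.

The tour $a,(v,w),b,(w,v),c$ shows that $rep(u)=1$. In any tour with repetition one at $u$, the edges $a$ and $c$ occur once, and $a$ immediately follows $c$. Such a tour follows only the schedule $(a,b,c)$. By symmetry, $rep(v)=1$ is attained only with $(c,b,a)$, which is a different cyclic order. □

Next, a single upper bound makes Problem AR hard when general lower bounds are allowed. The reduction is modeled on the lower bounds of Krauthgamer and Trabelsi [2018] for many maximum flows. We use the result of Williams [2005] that the strong exponential time hypothesis (SETH) fails if, for some $\varepsilon>0$, an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^d$ can be detected in time $N^{2-\varepsilon}d^{O(1)}$.

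**Theorem 6.2.** Consider strongly connected graphs with positive, polynomially bounded lower bounds and exactly one finite upper bound. Unless SETH fails, Problem AR on these graphs cannot be solved in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$.

*Proof.* Let $A$ and $B$ be the two sets of vectors. Build a graph $\Gamma$ with a vertex for each $a\in A$, vertices $p_b,O_b,q_b$ for each $b\in B$, and vertices $c_1,\ldots,c_d,y$. Its edges are:

i) $(p_b,O_b)$, $(O_b,q_b)$, and $(y,q_b)$ for every $b$, and $(y,a)$ for every $a$;

ii) $(p_b,c_i)$ whenever $b_i=1$, and $(c_i,a)$ whenever $a_i=1$.

Give $y$ and each $p_b$ supply $N$, each $q_b$ demand $N$, and each $a$ demand one. Let $k_b$ be the number of vectors of $A$ orthogonal to $b$.

In a flow meeting these supplies and demands, $p_b$ can send at most $N-k_b$ units to $A$, so at least $k_b$ units pass through $O_b$. This is attained as follows. Let $p_b$ serve the vectors not orthogonal to $b$, and let $y$ serve the other vectors and send its remaining $N-k_b$ units to $q_b$. Every other $p_{b'}$ sends its whole supply to $q_{b'}$.

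Now give every edge of $\Gamma$ lower bound one, and add vertices $s$ and $t$. For each vertex $v$ of $\Gamma$, add edges with

$$l(s,v)=1+outdeg_\Gamma(v)+supply(v),\qquad l(v,t)=1+indeg_\Gamma(v)+demand(v).$$

The two families of bounds have the same sum $T$. Add an edge $(t,s)$ with lower bound one and upper bound $T$.

In any circulation, the edges $(s,v)$ and $(v,t)$ carry exactly their lower bounds. Subtracting one on each edge of $\Gamma$ thus gives a bijection between the circulations and the flows considered above. Every circulation is positive, and so comes from a tour. Hence $rep(O_b)=3+k_b$. The graph has $O(Nd)$ edges, and the theorem follows. □

Finally, let the edges have costs. Problem $PT_2^{(2)}$ of Aho and Lee asks for the cheapest of the least-repetitious tours, with unit lower bounds and no upper bounds. In the *replacement-paths* problem, we are given a directed graph $H$ with nonnegative integer lengths and a shortest $s$–$t$ path $P$. We must find the $s$–$t$ distance in $H-e$ for every edge $e$ of $P$. This problem is equivalent to all-pairs shortest paths under subcubic reductions [Vassilevska Williams and Williams, 2018].

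**Theorem 6.3.** Replacement paths reduces in linear time to computing the optimal cost in Problem $PT_2^{(2)}$ for all origins.

*Proof.* Delete the vertices that $s$ cannot reach, use lengths as costs, and let $M$ exceed their sum. Add a reversed copy of each edge, one edge $(s,t)$, and two edges $(t,s)$, all of cost $M$. Subdivide each edge $e$ of $P$ by a vertex $O_e$, keeping its total cost.

The graph is strongly connected. It is balanced except for one extra edge into $s$ and one out of $t$. So the edge counts of a tour consist of one on every edge, plus an $s$–$t$ flow of value one. The repetition at $O_e$ is one exactly when this flow avoids $O_e$, which the new edge $(s,t)$ permits. The cheapest such flow costs the smaller of $M$ and the $s$–$t$ distance in $H-e$. □

## 7. Conclusions

We asked how much of a least-repetitious postman tour depends on its origin. When all edges are required and there are no upper bounds, only the paths between consecutive served edges need to depend on it. The order of service can be fixed once. One minimum-cost flow on a graph of near-linear size finds that order together with all the least repetitions.

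Table 1 collects the results for strongly connected graphs. The reduction in Theorem 6.2 uses lower bounds greater than one. It does not settle Problem AR with unit lower bounds and finite upper bounds, which we leave open.

| PROBLEM | LOWER BOUNDS | UPPER BOUNDS | RESULT |
|---|---|---|---|
| US | 1 | none | always exists; $m^{1+o(1)}$ |
| AR | 1 | none | $m^{1+o(1)}$ |
| AR | positive | none | $m^{1+o(1)}\log(L+2)$ |
| AC | arbitrary | none | $m^{1+o(1)}\log(L+2)$ |
| US | 0 or 1 | none | may not exist |
| AR | positive | one finite | no $O(m^{2-\varepsilon})$ under SETH |
| $PT_2^{(2)}$, costs for all origins | 1 | none | at least as hard as replacement paths |

Table 1. Problems for all origins.
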